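# From Integrality Gaps to Correlation Gaps in Stochastic Packing Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stochastic packing market, a planner proposes deals, each deal materializes at random, and a disjoint collection of those that materialize is executed. Golovin showed that the natural linear program overestimates the value of such a market by a factor of $O(k)$, where $k$ is the size of the largest deal, and by $O(\log k)$ for totally unimodular instances. We give bounds that depend only on the deterministic problem. Let $\alpha$ be the largest integrality gap of the set packing LP over all submatrices of the constraint matrix. If deals materialize independently, or just pairwise independently, the LP overestimates the expected optimal fractional packing by $O(\alpha\log^3\alpha)$ and the expected optimal integral packing by $O(\alpha^2\log^3\alpha)$. Neither exponent of $\alpha$ can be lowered. Given an LP rounding algorithm with ratio $\alpha$, we obtain an $O(\alpha^2\log^5\alpha)$ approximation for Stochastic Packing-Market Planning with compensation costs at most the payoffs. For balanced matrices all of these factors are absolute constants.

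**Categories and Subject Descriptors:** F.2.2 [Nonnumerical Algorithms and Problems]; K.4.4 [Electronic Commerce]

**General Terms:** Algorithms, Theory, Economics

**Keywords:** Stochastic Optimization, Set Packing, Integrality Gap, Correlation Gap, Contention Resolution

## 1. INTRODUCTION

Clearing a combinatorial market is hard in the worst case, but many markets are far from the worst case. Their linear programs have small integrality gaps, so supply and demand can be matched almost as well as if goods were divisible. It is natural to ask whether such a market stays easy when its participants are unreliable.

Consider a hotel that sells stays of consecutive nights in a room. A stay may contain many nights, yet the LP is exact. Now suppose each customer accepts an offer only with some probability, and a customer who accepts but cannot be served must be compensated. For intervals, a special argument shows that the hotel can still earn a constant fraction of the LP value. For other tractable markets one has had to find another special argument, or accept a loss that grows with the size of a deal. We show that one general principle covers all of them, provided the LP remains good when constraints are dropped.

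We work in the model of Golovin [14]. There is a ground set $V$ and a family $\mathcal D$ of $n$ *deals*, each a subset of $V$ of size at most $k$. Deal $i$ has a payoff $w_i\ge0$, a compensation cost $c_i\in[0,w_i]$, and a probability $p_i$. In *Stochastic Packing-Market Planning* (SPMP) we first notify some of the deals. Each notified deal $i$ is *committed* with probability $p_i$, independently unless we say otherwise. We then execute a *packing*, meaning a collection of disjoint committed deals. We earn $w_i$ for each executed deal and pay $c_i$ for each *lost* deal, one that is committed but not executed.

Let $\mathcal D_v$ be the set of deals containing $v$, and let $Z^*$ be the value of

$$\max\ w\cdot x\quad\text{subject to}\quad 0\le x_i\le p_i\ \ \forall i\in\mathcal D,\qquad x(\mathcal D_v)\le 1\ \ \forall v\in V. \tag{1.1}$$

Let $\mathcal E_{\mathcal P}$ be the expected weight of the best packing of committed deals when all deals are notified. The probabilities with which deals belong to that packing are feasible for (1.1). So the optimal profit OPT satisfies $\mathrm{OPT}\le\mathcal E_{\mathcal P}\le Z^*$, however the commitments are correlated.

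The *correlation gap* of the set system is the supremum of $Z^*/\mathcal E_{\mathcal P}$ over $p$ and $w$. Its *compression gap* [14] is defined in the same way, except that the committed deals may be packed fractionally.

For $U\subseteq V$, a *$U$-packing* is a set of deals no two of which share an element of $U$. Let
$$P_U=\{y\in[0,1]^{\mathcal D}: y(\mathcal D_v)\le1\ \ \forall v\in U\}.$$
The system has *hereditary gap* at most $\alpha$ if for all $U\subseteq V$, $y\in P_U$ and $w\ge0$, some $U$-packing has weight at least $w\cdot y/\alpha$. Equivalently, every submatrix of the incidence matrix has integrality gap at most $\alpha$. A *rounding oracle* finds such a $U$-packing in polynomial time.

**Our Contributions.** Golovin bounded the correlation gap by $O(k)$ and the compression gap by $O(\log k)$, and singled out instances with small integrality gap for further study [14, §3.1]. We determine, up to logarithmic factors, what a small hereditary gap $\alpha$ implies.

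1. The compression gap is $O(\alpha\log^3\alpha)$ and the correlation gap is $O(\alpha^2\log^3\alpha)$, whatever $k$ and $n$ are. Pairwise independence suffices (Corollary 3.2). Hence *a class of set systems closed under deleting elements has bounded correlation gap if and only if it has bounded integrality gap.* The "only if" direction is the case $p\equiv1$.

2. Both exponents are optimal. The compression gap can be $\Omega(\alpha)$, and the correlation gap can be $\Omega(\alpha^2)$ (Proposition 5.1 and Theorem 5.2). It is essential that the hypothesis covers deletion of elements, and not only deletion of deals.

3. Given a rounding oracle, SPMP has an $O(\alpha^2\log^5\alpha)$ approximation, again under pairwise independence (Theorem 4.1). Some restriction on correlation is needed. For arbitrary distributions, SPMP is NP-hard to approximate within $n^{1/2-\epsilon}$ even when $\alpha=1$ (Proposition 5.4). This answers the black-box question of [14, §7] negatively.

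4. The same hypothesis, which concerns unit capacities only, yields a monotone contention resolution scheme with loss $O(\alpha^3\log^6\alpha)$ for arbitrary integer capacities (Corollary 3.3).

The upper bounds rest on a structure theorem (Theorem 2.3). For each fractional packing, the conflict graph is vector colorable with $O(\alpha\log^3\alpha)$ colors once a set of conflicts that is sparse with respect to that packing has been discounted.

We always have $\alpha=O(k)$, and when $\alpha$ is of order $k$ the bounds of [14] are better than ours. We have not optimized constants.

### 1.1 Related Work.

The correlation gap was named by Agrawal, Ding, Saberi and Ye [1]. Chekuri, Vondrák and Zenklusen [8] introduced contention resolution schemes and showed that the best scheme is governed by the correlation gap. Known schemes exploit explicit structure. Examples are column sparsity [2], paths in trees [8], a bound on the number of small constraints in induced subsystems [12], and elimination orderings [7]. We know of no published bound in terms of integrality gaps alone, and no published constant bound for all balanced matrices. Bruggmann and Zenklusen [5] build schemes by first producing a fractional solution and then rounding it, as we do. Gupta, Hu, Kehne and Levin [15] study contention resolution under pairwise independence, mainly for matroids.

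Sparsification is also studied under the name of stochastic matching and packing with few queries [4, 19]. For graphs, Derakhshan, Ghasemi and Yu [10] obtain a $1-\epsilon$ approximation with degree $O_\epsilon(1/p)$. Dughmi, Kalayci and Patel [11] derive sparsifiers from contention resolution and ask which packing problems have constant-factor sparsifiers of degree $O(1/p)$. Corollary 3.4 shows that set packing with bounded hereditary gap is such a problem.

We borrow several ideas. Keeping only the constraints that meet a random sample lightly goes back to Clarkson and Shor [9]. Spread distributions are due to Talagrand [21], and vector colorings to Karger, Motwani and Sudan [16]. Lemma 2.2 is in the spirit of correlation rounding [20]. The procedure Screen in Section 4 is a weighted, sequential relative of the Kleitman–Winston container algorithm [17]. Lemma 5.3 adapts Friedgut's spectral method for intersecting families [13].

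**Notations and Conventions.** We write $\log\alpha$ for $1+\ln\alpha$, and $y(A)$ for $\sum_{i\in A}y_i$. We write $i\sim_U j$ if distinct deals $i,j$ share an element of $U$, and omit $U$ when $U=V$. When a vector $x$ is fixed we discard the deals with $x_i=0$. The random set $R(x)$ contains each $i$ independently with probability $x_i$. A random set $I$ is *$x$-spread* if $\Pr[A\subseteq I]\le\prod_{i\in A}x_i$ for all $A$. Every random subset of $R(x)$ is $x$-spread. For $\rho\in(0,1]$ let $L(\rho)=3+\lceil\ln(1/\rho)\rceil$. Algorithms are given $\alpha$.

We use the following standard consequence of LP duality.

**FACT 1.1** ([6, 18]). *Let $\mathcal F$ be a family of subsets of $\mathcal D$ closed under taking subsets, and let $z\ge0$. Suppose that for every $w\ge0$ some member of $\mathcal F$ has weight at least $w\cdot z$. Then some distribution on $\mathcal F$ has marginals exactly $z$. If the members can be found in polynomial time, so can the distribution.*

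In particular, for every $y\in P_U$ there is a random $U$-packing with marginals $y/\alpha$.

## 2. THE STRUCTURE OF CONFLICTS

The difficulty is that $R(x)$ overloads some elements. If there are many elements, every sampled deal may contain an overloaded one. Our plan is to ignore the overloaded elements and round what remains. The result $I$ is not a packing, but any fixed conflicting pair is very unlikely to lie in it. We then convert this statement about $I$ into a deterministic statement about the conflict graph.

The first lemma says that a spread set cannot be predicted well from its own past. Given an order $1,\dots,n$ of the deals, let $I_{<i}=I\cap\{1,\dots,i-1\}$.

**LEMMA 2.1.** *Let $I$ be $x$-spread and let $w_1\ge\dots\ge w_n\ge0$. Let $r_i\ge0$ be a function of $I_{<i}$ that is positive whenever $i\in I$. Then*
$$\mathbf E\sum_{i\in I}w_i\ln r_i\ \le\ \mathbf E\sum_i w_ix_ir_i .$$

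PROOF. Fix $t$. Generate a subset of $[t]$ sequentially, including $i$ with probability $x_ir_i/(1+x_ir_i)$, where $r_i$ is evaluated at the set chosen so far. The outcome is $A$ with probability $\prod_{i\in A}x_i\cdot Y(A)$, where
$$Y(A)=\prod_{i\in A}r_i\Big/\prod_{i\le t}(1+x_ir_i).$$
Since $\Pr[I\cap[t]=A]\le\prod_{i\in A}x_i$, we get $\mathbf E\,Y(I\cap[t])\le1$. Jensen's inequality gives $\mathbf E\ln Y(I\cap [t])\le0$. As $\ln(1+u)\le u$, the lemma holds when $w$ is the indicator vector of $[t]$. Every nonincreasing $w\ge 0$ is a nonnegative combination of these vectors. □

Next we replace $I$ by a bounded random vector whose pairwise products are not much larger than those of $I$, apart from a sparse error.

**LEMMA 2.2.** *Let $I$ be $x$-spread with $\Pr[i\in I]\ge\rho x_i$ for all $i$. Put $L=L(\rho)$, $\beta=\rho/(2L)$ and $M_{ij}=\Pr[i,j\in I]/(x_ix_j)$. There are a random vector $h\in[0,1]^{\mathcal D}$, with means $m_i=\mathbf E h_i$, and numbers $\xi(i,j)\ge0$ such that*

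*(a) $m_i\ge\beta$ for all $i$;*

*(b) $\mathbf E[h_ih_j]\le2M_{ij}+\xi(i,j)+\xi(j,i)$ for all $i\ne j$;*

*(c) $\sum_j\xi(i,j)x_j\le4Lm_i$ for all $i$.*

PROOF. First fix an order of the deals. Let $X_i$ be the indicator of $i\in I$, and define
$$q_i=\Pr[i\in I\mid I_{<i}],\qquad g_i=q_i/x_i,\qquad h_i=\min(g_i,1).$$

*Pairs.* Fix $i$ and a set $N$ of deals preceding $i$, and let $W=\sum_{j\in N}(q_j/2-X_j)$. We have
$$\mathbf E[e^{-X_j}\mid I_{<j}]=1-(1-1/e)q_j\le e^{-q_j/2},$$
so $\mathbf E e^W\le1$ by iterated conditioning. Put $a=\ln(1/\beta)$. Since $0\le h_i\le1$,
$$h_iW\le ah_i+(W-a)^+\le ah_i+e^{W-a-1}.$$
Therefore $\mathbf E[h_iW]\le a\,\mathbf Eh_i+\beta/2$.

For $j\in N$ we have $q_j\ge x_jh_j$. Also $X_j$ is determined by $I_{<i}$, so $\mathbf E[h_iX_j]\le\mathbf E[q_iX_j]/x_i=x_jM_{ij}$. Substituting,
$$\sum_{j\in N}x_j\big(\mathbf E[h_ih_j]-2M_{ij}\big)\le2a\,\mathbf Eh_i+\beta .$$
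Define $\xi(i,j)=(\mathbf E[h_ih_j]-2M_{ij})^+$ if $j$ precedes $i$, and $\xi(i,j)=0$ otherwise. Then (b) holds. Taking $N=\{j:\xi(i,j)>0\}$ gives
$$\sum_j\xi(i,j)x_j\le2a\,\mathbf Eh_i+\beta. \tag{2.1}$$

*Means.* Let $w\ge0$, and use an order in which $w$ is nonincreasing. Lemma 2.1 with $r_i=g_i$ gives
$$\sum_i w_ix_i\mathbf E[g_i\ln g_i]\le\sum_i w_ix_i\mathbf Eg_i .$$
For every $g\ge0$,
$$g(2-\ln g)\le L\min(g,1)+e^{1-L}.$$
Indeed, for $g\ge1$ the left side is at most $e\le L$. For $g\le1$, the maximum of $g(2-L-\ln g)$ is $e^{1-L}$. Since $\mathbf Eg_i\ge\rho$ and $e^{1-L}\le\rho/2$,
$$\rho\,w\cdot x\le\sum_i w_ix_i\mathbf Eg_i\le\sum_iw_ix_i\mathbf E[g_i(2-\ln g_i)]\le L\sum_iw_ix_i\mathbf Eh_i+\frac\rho2\,w\cdot x .$$
So for every $w\ge0$ some order satisfies $\sum_i w_ix_i\mathbf Eh_i\ge\beta\,w\cdot x$.

By the minimax theorem, some distribution over orders satisfies (a). Draw the order from it, independently of $I$, and average $\xi$ over the order. Then (b) persists. Finally $a=\ln(1/\rho)+\ln(2L)\le2L-3$, so (2.1) and (a) give (c). □

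**THEOREM 2.3.** *There is a number $\Lambda=O(\alpha\log^3\alpha)$, depending only on $\alpha$, with the following property. Let the system have hereditary gap at most $\alpha$, let $U\subseteq V$, and let $x\in P_U$. Then there are a positive semidefinite matrix $Q$ and numbers $\kappa(i,j)\in[0,2\Lambda]$ such that*
$$Q_{ii}\le\Lambda\quad\text{and}\quad\sum_j\kappa(i,j)x_j\le\Lambda\qquad\text{for all }i,$$
$$Q_{ij}\le-\tfrac12+\kappa(i,j)+\kappa(j,i)\qquad\text{whenever }i\sim_Uj.$$
*They can be computed in polynomial time.*

PROOF. For an integer $s\ge3$, put $\rho=1/(\alpha s)$, $L=L(\rho)$ and $\beta=\rho/(2L)$. Choose the least $s$ with $(s-1)!\ge4/\beta^2=16\alpha^2s^2L^2$. Both $s$ and $L$ are $O(\log\alpha)$. Set $\Lambda=16\alpha sL^2$.

Draw $R=R(x)$ and let $U'=\{v\in U:|R\cap\mathcal D_v|\le s\}$. Then $\mathbf 1_R/s\in P_{U'}$. Given $R$, draw a $U'$-packing $I$ with marginals $\rho\mathbf 1_R$. As $I\subseteq R$, the set $I$ is $x$-spread, and $\Pr[i\in I]=\rho x_i$.

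Suppose $i$ and $j$ share $v\in U$. If both lie in $I$, then both lie in $R$ and $v\notin U'$. So $R$ contains at least $s-1$ other deals of $\mathcal D_v$. This last event is independent of $i,j\in R$, and has probability at most $x(\mathcal D_v)^{s-1}/(s-1)!$. Hence
$$M_{ij}\le 1/(s-1)!\le\beta^2/4\qquad\text{whenever }i\sim_Uj .$$

Apply Lemma 2.2. Let $Q$ be the covariance matrix of the variables $h_i/m_i$, and let $\kappa(i,j)=\xi(i,j)/(m_im_j)$. Then
$$Q_{ii}\le\frac1{m_i}\le\frac\Lambda2,\qquad\sum_j\kappa(i,j)x_j\le\frac{4L}\beta=\frac\Lambda2 .$$
For $i\sim_Uj$,
$$Q_{ij}=\frac{\mathbf E[h_ih_j]}{m_im_j}-1\le\frac{2M_{ij}}{\beta^2}-1+\kappa(i,j)+\kappa(j,i)\le-\frac12+\kappa(i,j)+\kappa(j,i).$$
All entries of $Q$ are at most $\Lambda/2$, so we may replace $\kappa$ by $\min(\kappa,\Lambda)$.

The required conditions form a bounded semidefinite feasibility problem. Multiply our solution by $3/2$, and add $1/n$ to the diagonal of $Q$ and to every entry of $\kappa$. Every constraint then has inverse polynomial slack, so the ellipsoid method finds a solution in polynomial time. □

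Write $\kappa(i,A)=\sum_{j\in A\setminus\{i\}}\kappa(i,j)$. The theorem lets us bound the loads of all elements by one test per deal.

**COROLLARY 2.4.** *Let $v\in U$ and $T\subseteq\mathcal D_v$. If $\kappa(i,T)\le\tau$ for all $i\in T$, then $|T|\le2\Lambda+4\tau+1$.*

PROOF. We have $0\le\sum_{i,j\in T}Q_{ij}\le|T|\Lambda-\frac12|T|(|T|-1)+2|T|\tau$. □

## 3. EXPECTED PACKING WEIGHT AND SPARSIFICATION

In Sections 3 and 4 the system has hereditary gap at most $\alpha$, and
$$\lambda:=35\Lambda=O(\alpha\log^3\alpha).$$
We first show that a random sample can be pruned so that no element is badly overloaded. Here elements may have capacities.

**THEOREM 3.1.** *Let $b_v\ge1$ be integers, and let $x\in[0,1]^{\mathcal D}$ satisfy $x(\mathcal D_v)\le b_v$ for all $v$. There is a polynomial time map $A\mapsto K(A)\subseteq A$ such that*

*(a) $|K(A)\cap\mathcal D_v|\le\lambda b_v$ for all $A$ and $v$;*

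*(b) if $i\in A\subseteq A'$ and $i\in K(A')$, then $i\in K(A)$;*

*(c) $\Pr[i\in K(R)\mid i\in R]\ge1/2$ for $R=R(x)$ and all $i$.*

*If $b\equiv1$, then (c) holds for every pairwise independent $R$ with marginals $x$.*

PROOF. We may assume $b_v\le n$. For $0\le t\le\lceil\log_2\max_v b_v\rceil$, let $U_t=\{v:b_v\le2^t\}$. Apply Theorem 2.3 to $x/2^t\in P_{U_t}$ to obtain $\kappa_t$. Define
$$K(A)=\{i\in A:\ \kappa_t(i,A)\le4\Lambda2^t\text{ for all }t\}.$$
Part (b) is immediate.

For (a), take the least $t$ with $v\in U_t$, so that $2^t<2b_v$. Corollary 2.4 bounds the load by $2\Lambda+16\Lambda2^t+1\le35\Lambda b_v$.

For (c), note that $\kappa_t(i,R)$ is independent of the event $i\in R$. It has mean at most $\Lambda2^t$. Its terms are independent and at most $2\Lambda$, so its variance is at most $2\Lambda^22^t$. By Chebyshev's inequality, test $t$ fails with probability at most $\frac292^{-t}$. These probabilities sum to less than $1/2$.

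If $b\equiv1$ there is only one test. Pairwise independence gives $\mathbf E[\kappa_0(i,R)\mid i\in R]\le\Lambda$, and Markov's inequality suffices. □

**COROLLARY 3.2.** *Suppose commitments are pairwise independent. The best fractional packing of committed deals has expected weight at least $Z^*/(2\lambda)$, and*
$$\frac{Z^*}{2\alpha\lambda}\le\mathcal E_{\mathcal P}\le Z^* .$$

PROOF. Let $x$ be optimal for (1.1). Mark each committed deal $i$ independently with probability $x_i/p_i$. The marked set $R$ is pairwise independent with marginals $x$. By Theorem 3.1, the vector $\mathbf 1_{K(R)}/\lambda$ lies in $P_V$ and has expected weight at least $Z^*/(2\lambda)$. Rounding it loses a factor of $\alpha$. □

A *contention resolution scheme* for $x$ maps each set $A$ to a random feasible subset of $A$. It has *balance* $\gamma$ if, on input $R(x)$, it keeps each $i$ with probability at least $\gamma x_i$. It is *monotone* if the probability of keeping $i\in A$ does not increase as $A$ grows [8].

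**COROLLARY 3.3.** *Every $x\in P_V$ has a monotone scheme of balance $1/(2\alpha\lambda)$. For arbitrary integer capacities $b_v\ge 1$, every $x\in[0,1]^{\mathcal D}$ with $x(\mathcal D_v)\le b_v$ for all $v$ has a monotone scheme of balance $1/(4\alpha\lambda^2)$. Given a rounding oracle, both run in polynomial time.*

PROOF. For the first claim, output a packing with marginals $\mathbf 1_{K(A)}/(\alpha\lambda)$.

For the second, put $\theta=1/(2\lambda)$, and let $K$ be the map for the vector $\theta x$ and the capacities $\lceil\theta b_v\rceil$. Form $A'$ by keeping each member of $A$ independently with probability $\theta$. If $b_v\ge2\lambda$, the load of $K(A')$ on $v$ is at most $\lambda(\theta b_v+1)\le b_v$. On $U=\{v:b_v<2\lambda\}$ the loads are at most $\lambda$. Output a $U$-packing with marginals $\mathbf 1_{K(A')}/(\alpha\lambda)$. It respects all capacities.

In both cases the balance follows from Theorem 3.1(c), and monotonicity from Theorem 3.1(b). □

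**COROLLARY 3.4.** *Suppose $p_i=p$ for all $i$. There is a subfamily $H\subseteq\mathcal D$, covering each element at most $\lceil1/p\rceil$ times, with $\mathcal E_{\mathcal P}(H)\ge\mathcal E_{\mathcal P}(\mathcal D)/(8\alpha^2\lambda)$.*

PROOF. Let $d=\lceil1/p\rceil$ and let $x$ be optimal for (1.1). Take the union $H$ of $d$ independent packings, each with marginals $x/\alpha$. Since $x_i\le p$,
$$\Pr[i\in H]\ge1-e^{-x_i/(\alpha p)}\ge \frac{x_i}{2\alpha p}.$$
So some outcome has $w(H)\ge Z^*/(2\alpha p)$. The vector $\mathbf 1_H/d$ is feasible for the LP of $H$, and its value is at least $Z^*/(4\alpha)$ because $pd\le2$. Now apply Corollary 3.2 to $H$. □

## 4. THE MAIN ALGORITHM

Corollary 3.2 is not enough for SPMP. It may execute only a small fraction of the committed deals, and compensation for the others would exceed the payoff. We have to find, before any commitment is seen, a valuable set of deals with few conflicts.

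**THEOREM 4.1.** *Suppose $c_i\le w_i$ for all $i$. Suppose that for a known $\sigma\ge1$, any two deals $i,j$ are both committed with probability at most $\sigma p_ip_j$. Given a rounding oracle, the algorithm in Figure 1 runs in polynomial time and has expected profit at least*
$$Z^*\big/O(\sigma\alpha^2\log^5\alpha).$$

For pairwise independent commitments we may take $\sigma=1$. The parameters are
$$\rho=\frac1{2\alpha\lambda},\qquad L=L(\rho),\qquad\theta=\frac{4L}\rho,\qquad D=\Big\lceil\log_2\frac{8L(1+\theta)}\rho\Big\rceil=O(\log\alpha).$$

```
Plan(V, 𝒟, p, w) {
  1. Solve (1.1) to get x. Number the deals so that w_1 ≥ ... ≥ w_n.
  2. Using private coins, draw R = R(x). Use the oracle to find
     a packing I ⊆ K(R) with w(I) ≥ w(K(R))/(αλ).
  3. C := Screen(I).
  4. Notify each i ∈ C independently with probability x_i/(4σD p_i).
  5. Execute each committed deal that conflicts with no
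     lower-numbered committed deal.
}
Screen(I) {
  B := ∅, and W_i := 1 for all i.
  For i = 1, ..., n:
     Let N_i := {j > i : j ~ i} and π_i := Σ_{j ∈ N_i} w_j x_j W_j.
     If W_i > 0 and π_i ≤ θ w_i:
        add i to B, and multiply W_j by 1 + x_i for all j ∈ N_i.
     If i ∈ I: set W_j := 0 for all j ∈ N_i.
  Return C := {i ∈ B : W_i ≤ 2^D}.
}
```
**Figure 1: The planning algorithm.**

### 4.1 Analysis

Write $Z=w\cdot x$ and $\mu(A)=\sum_{i\in A}w_ix_i$. The packing $I$ of step 2 is $x$-spread, and $\mathbf Ew(I)\ge\rho Z$ by Theorem 3.1.

**LEMMA 4.2.** *Every $i\in C$ satisfies $x(\{j\in C:j<i,\ j\sim i\})\le D$. Moreover $\mathbf E\mu(C)\ge\rho Z/(8L)$.*

PROOF. The value $W_i$ does not change after iteration $i-1$. For $i\in B$ it is nonzero, so it equals the product of $1+x_j$ over the earlier neighbors $j\in B$ of $i$. As $1+x_j\ge2^{x_j}$, the first claim follows.

Consider the potential $\Phi=\sum_jw_jx_jW_j$, which starts at $Z$. Adding $i$ to $B$ raises $\Phi$ by $x_i\pi_i\le\theta w_ix_i$. Now let $i\in I\setminus B$. Since $I$ is a packing, $W_i>0$. Hence $\pi_i>\theta w_i$, and iteration $i$ lowers $\Phi$ by more than $\theta w_i$. At the end, therefore,
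$$0\le\Phi\le Z+\theta\mu(B)-\theta\,w(I\setminus B).$$
This has two consequences:
$$w(I\setminus B)\le\frac Z\theta+\mu(B),\qquad\mu(B\setminus C)\le2^{-D}\Phi\le2^{-D}(1+\theta)Z\le\frac{\rho Z}{8L}. \tag{4.1}$$

Whether $i\in B$ is determined by $I_{<i}$. Apply Lemma 2.1 with $r_i=e$ for $i\in B$ and $r_i=\rho/4$ otherwise:
$$\mathbf Ew(I\cap B)\le\ln(4/\rho)\,\mathbf Ew(I\setminus B)+3\,\mathbf E\mu(B)+\rho Z/4 .$$
Add $\mathbf Ew(I\setminus B)$ to both sides. Using $1+\ln(4/\rho)\le L$ and (4.1),
$$\rho Z\le\mathbf Ew(I)\le\rho Z/2+(L+3)\,\mathbf E\mu(B).$$
So $\mathbf E\mu(B)\ge\rho Z/(4L)$. Subtracting the bound on $\mu(B\setminus C)$ finishes the proof. □

PROOF OF THEOREM 4.1. The executed deals form a packing. Condition on $C$. A deal $i\in C$ is notified and committed with probability $z_i=x_i/(4\sigma D)$. Two deals $i,j$ are both notified and committed with probability at most $\sigma z_iz_j$. By Lemma 4.2 and a union bound, $i$ is lost with probability at most $z_i/4$. Its expected contribution to the profit is at least
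$$\tfrac34w_iz_i-\tfrac14c_iz_i\ge\tfrac12w_iz_i .$$
The expected profit is thus at least $\mathbf E\mu(C)/(8\sigma D)\ge\rho Z^*/(64\sigma DL)$. □

## 5. LOWER BOUNDS

Golovin considers classes of instances that are closed under deleting deals [14, §3.1]. A simple example shows that this closure property is not enough to remove the dependence on $k$. It also shows that our bound on the compression gap is nearly tight.

**PROPOSITION 5.1.** *For every $h\ge2$ there is a system with hereditary gap at most $h$ and compression gap at least $h/2=\Omega(\log k/\log\log k)$. Its LP has integrality gap 1, even after deals are deleted.*

PROOF. Take $h$ levels of $N=h^3$ deals. For each choice of one deal per level, create an element lying in exactly those deals. Thus $k=N^{h-1}$. Each level is a packing, so the hereditary gap is at most $h$.

If $y\in P_V$, the maxima of $y$ on the levels sum to at most 1. So for any weights, $w\cdot y$ is at most the weight of the heaviest level, and the integrality gap is 1.

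With $p\equiv1/h$ and $w\equiv1/N$ we have $Z^*=1$. The committed weight of a level has mean $1/h$ and standard deviation at most $1/h^2$. The largest committed weight of a level therefore has expectation at most $2/h$, and it bounds every fractional packing of committed deals. □

Our bound on the correlation gap pays $\alpha$ twice, once to prune and once to round. Both payments are necessary.

**THEOREM 5.2.** *For every $h\ge2$ there is a system with hereditary gap $O(h)$ and correlation gap at least $h^2/2$.*

The construction has $h$ mutually conflicting levels, and a packing can use only a $1/h$ fraction of any level. Each conflict inside a level is carried by an element that also meets all earlier levels. A fractional solution with much mass on the earlier levels forces many such elements to be deleted, and the rest can be colored cheaply. We need a spectral lemma.

**LEMMA 5.3.** *Let $c\ge4$ and $t,M\ge0$ be integers. There is a real symmetric matrix $B$ indexed by $[c]^M$ such that $B\mathbf 1=\mathbf 1$, all eigenvalues of $B$ on $\mathbf 1^\perp$ have absolute value at most $(c-2)^{-(t+1)}$, and $B(u,u')=0$ whenever $u$ and $u'$ agree in more than $t$ coordinates.*

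PROOF. Let $\Pi$ be the $c\times c$ matrix with all entries $1/c$, and let $\eta=1/(c-1)$. Put $G(z)=\Pi-\eta e^z(\mathrm{Id}-\Pi)$. Its diagonal entries are $(1-e^z)/c$. So the $(u,u')$ entry of $G(z)^{\otimes M}$ vanishes at $z=0$ to order at least the number of agreements between $u$ and $u'$.

Let $f(d)=\prod_{r=1}^t(1-d/r)$, and let $B$ be $f(\partial/\partial z)\,G(z)^{\otimes M}$ evaluated at $z=0$. Since $f$ has degree $t$, the matrix $B$ has the required zeros.

The eigenspaces of $G(z)^{\otimes M}$ do not depend on $z$. Their eigenvalues are $(-\eta)^de^{dz}$ for $0\le d\le M$, with $d=0$ only on the constant vectors. The corresponding eigenvalues of $B$ are $(-\eta)^df(d)$. We have $f(0)=1$, and
$$\sum_{d\ge1}\eta^d|f(d)|=\sum_{d\ge1}\binom{d-1}t\eta^d=\Big(\frac\eta{1-\eta}\Big)^{t+1}=(c-2)^{-(t+1)}.\qquad\square$$

PROOF OF THEOREM 5.2. Put $t=\lceil\log_2h\rceil$, $c=\lceil\sqrt h\rceil+2$ and $N=h^4(h+1)$.

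*Construction.* We build levels $\mathcal D^1,\dots,\mathcal D^h$ in turn. Suppose the levels before $r$ exist. A *transversal* is a set $Y$ with one deal from each of them. For a vector $y$ with entries in $[0,1]$, define
$$m_q(y)=\max_{i\in\mathcal D^q}y_i,\qquad s_r(y)=\sum_{q<r}m_q(y),\qquad H_r(y)=\{Y:y(Y)>1\}.$$
Let $\mathcal A_r=\{H_r(y):s_r(y)\ge3\}$ and $\mathcal B_r=\{H_r(y):s_r(y)\ge4t\}$. These are finite, possibly empty, families of sets of transversals. The set of *types* is
$$\Omega_r=[h+2]\times[c]^{\mathcal A_r}\times[4]^{\mathcal B_r},$$
and $\mathcal D^r$ consists of $N$ deals of each type.

Consider a transversal $Y$ and two deals $i,j\in\mathcal D^r$. Suppose their types differ in the first coordinate, and also in every coordinate indexed by a set $H$ with $Y\notin H$. Then we create an element lying in exactly the deals of $Y\cup\{i,j\}$. There are no other elements.

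*The hereditary gap.* Let $y\in P_U$ and $w\ge 0$, and let $w^*$ be the largest weight of a $U$-packing. Two deals of $\mathcal D^r$ can share only elements created for level $r$. So the first coordinate splits $\mathcal D^r$ into $h+2$ packings.

An element of $U$ created for level $r$ has a transversal with $y(Y)\le1$, that is, $Y\notin H_r(y)$. Its two deals in $\mathcal D^r$ therefore differ in any coordinate indexed by $H_r(y)$. Hence $\mathcal D^r$ splits into $c$ $U$-packings if $s_r(y)\ge3$, and into four $U$-packings if $s_r(y)\ge4t$.

The sum of $m_r(y)$ over the levels with $s_r(y)<a$ is less than $a+1$. It follows that
$$w\cdot y\le\sum_rm_r(y)\,w(\mathcal D^r)\le\big(4(h+2)+(4t+1)c+4h\big)w^*=O(h)\,w^* .$$

*Common transversals.* We claim that any at most one member of $\mathcal A_r$, together with any at most $t$ members of $\mathcal B_r$, have a transversal in common. Let these members be $H_r(y^0)$ and $H_r(y^1),\dots,H_r(y^{t'})$. Define the *worth* of a set of levels to $y$ as the sum of $m_q(y)$ over that set.

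Make two copies of each of $y^1,\dots,y^{t'}$. Sweep through the levels, growing a block until it is worth more than 1 to some unserved copy. Give the block to that copy and start a new block. Each block is worth at most 2 to every copy that was still unserved. After fewer than $2t$ blocks, the remaining levels are still worth at least $4t-2(2t-1)=2$ to every unserved copy. So all copies are served.

The blocks of the first copies are disjoint from those of the second copies. One of these two collections is worth at most $s_r(y^0)/2$ to $y^0$. Keep that collection and give all other levels to $y^0$, for which they are worth at least $3/2$. In each level choose a deal that maximizes its owner's vector. The resulting $Y$ has $y^a(Y)>1$ for every $a$. If there is no $y^0$, keep either collection and choose the remaining deals arbitrarily. This proves the claim.

*Packings are small.* Every deal of $\mathcal D^r$ has a partner whose type differs from its own in all coordinates, so it conflicts with every deal of every earlier level. Hence a packing lies within one level $r$.

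By the claim, two deals of $\mathcal D^r$ conflict if their types differ in the first coordinate, agree in at most one $\mathcal A_r$-coordinate, and agree in at most $t$ of the $\mathcal B_r$-coordinates. Apply Lemma 5.3 to the three factors of $\Omega_r$, with agreement thresholds $0$, $1$ and $t$, and let $B$ be the tensor product of the three matrices. Then $B\mathbf 1=\mathbf 1$, and the eigenvalues of $B$ on $\mathbf 1^\perp$ are at most $1/h$ in absolute value.

If $X$ is the set of types used by a packing, then $B$ vanishes on $X\times X$. With $\delta=|X|/|\Omega_r|$,
$$0=\mathbf 1_X^{\mathsf T}B\mathbf 1_X/|\Omega_r|\ge\delta^2-\delta/h .$$
So $\delta\le1/h$.

*The correlation gap.* Give every deal probability $p=1/(h+1)$, and give the deals of $\mathcal D^r$ payoff $1/|\mathcal D^r|$. Each element lies in at most $h+1$ deals, so $Z^*=hp$.

Let $N_u$ be the number of committed deals of type $u$. A packing of committed deals in level $r$ has weight at most
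$$\frac ph+\frac1{|\Omega_r|}\sum_{u\in\Omega_r}\Big|\frac{N_u}N-p\Big| .$$
The second term has expectation at most $\sqrt{p/N}=p/h^2$. Summing it over the $h$ levels gives $\mathcal E_{\mathcal P}\le2p/h$. □

Finally, the assumption on correlation in Theorem 4.1 cannot be dropped.

**PROPOSITION 5.4.** *For every $\epsilon>0$, SPMP with an arbitrary joint distribution of commitments is NP-hard to approximate within $n^{1/2-\epsilon}$. This holds even if the distribution is listed explicitly, $w\equiv c\equiv1$, and the hereditary gap is 1.*

PROOF. Let $G$ be a graph on $\nu$ vertices with independence number $\iota$, and let $G'$ consist of $2\nu$ disjoint copies of $G$. Create one deal for each vertex of $G'$, so $n=2\nu^2$. All deals share one element, and each also has a private element.

The set of deals willing to commit is drawn with probability proportional to the following weights: 1 for each edge of $G'$, $\nu+1-\deg(i)$ for each singleton $\{i\}$, and $\nu$ for the set of all deals. If $a\ge1$ notified deals commit, the best profit is $2-a$.

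Let $S$ be nonempty and span $e(S)$ edges. The expected profit from notifying $S$ is proportional to
$$\sum_{i\in S}\deg(i)-2e(S)+\sum_{i\in S}(\nu+1-\deg(i))+\nu(2-|S|)=|S|-2e(S)+2\nu .$$
From $S$ we can extract an independent set of $G'$ of size at least $|S|-e(S)$. So the maximum of this expression is $2\nu(\iota+1)$, and an $n^{1/2-\epsilon}$ approximation yields an $O(\nu^{1-2\epsilon})$ approximation to $\iota$. That is NP-hard [22]. □

## 6. APPLICATIONS

**Balanced Markets.** A 0/1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and column. Every submatrix of a balanced matrix has an integral set packing polytope [3]. So $\alpha=1$, and linear programming is a rounding oracle. Balanced matrices include all totally unimodular 0/1 matrices.

For these markets we obtain a constant correlation gap, a constant-factor approximation for SPMP, and a constant-balance monotone scheme for arbitrary capacities. For uniform $p$ we also obtain a constant-factor sparsifier of degree $\lceil1/p\rceil$. This removes the $\log k$ from [14, Corollary 3.6].

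**Truthfulness in Expectation.** The mechanism of [14, §5], which follows Lavi and Swamy [18], runs fractional VCG and then executes each deal with probability equal to a fixed multiple of its LP value. Our algorithm can be adjusted to have this property.

**COROLLARY 6.1.** *Suppose commitments are independent and a rounding oracle is given. There is $\tau=\Omega(1/(\alpha^2\log^5\alpha))$, depending only on $\alpha$, with the following property. For every feasible $x$ of (1.1), we can plan in expected polynomial time so that each deal $i$ is executed with probability exactly $3\tau x_i$ and lost with probability exactly $\tau x_i$.*

PROOF. Call a set of deals *sparse* if it has an order in which the earlier neighbors of each member have total $x$-value at most $D$. Subsets of sparse sets are sparse.

Given $\omega\ge0$, order the deals by the payoffs $\omega_i/x_i$ and run steps 2 and 3 of Figure 1 with these payoffs. By Lemma 4.2 we get a sparse $C$ with $\mathbf E\,\omega(C)\ge\rho\,\omega(\mathcal D)/(8L)$. An expected $O(L/\rho)$ repetitions achieve at least half of this bound. Fact 1.1 then gives a random sparse set $C$, with its order, that contains each deal with probability exactly $\rho/(16L)$.

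Notify each $i\in C$ independently with probability $x_i/(4Dp_i)$. Given $C$, the probability $a_i$ that no earlier neighbor of $i$ is notified and committed is an explicit product, and $a_i\ge3/4$. If $i$ is committed and has no such neighbor, execute it with probability $3/(4a_i)$. The claim holds with $\tau=\rho/(256LD)$. □

In the setting of [14, §5], where compensation is paid to a third party, scaling the fractional VCG prices of (1.1) as is done there gives a mechanism that is truthful in expectation. When $c_i\le w_i$ for all $i$, its expected surplus net of compensation is at least $2\tau Z^*$.

## 7. CONCLUSIONS AND OPEN PROBLEMS

For set packing, the loss of the LP under pairwise independent commitments is bounded by a function of the hereditary integrality gap alone. Up to logarithmic factors, that function is linear for fractional packings and quadratic for integral ones. Several questions remain.

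1. *Logarithms.* Are the true worst-case bounds $\Theta(\alpha)$ and $\Theta(\alpha^2)$? What is the best constant for balanced matrices?

2. *Other benchmarks.* Theorem 5.2 limits any comparison with $Z^*$, but it is not a hardness result. Can a rounding oracle be used to approximate OPT within a factor nearly linear in $\alpha$?

3. *General packing programs.* Our proof uses pairwise conflicts. For an arbitrary nonnegative matrix with fixed capacities, does a bound on the integrality gap of all subsystems bound the correlation gap?
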